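\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\onecolumn
\usepackage{amsmath,amssymb}
\newcommand{\tth}{\tilde\theta}
\newcommand{\fin}{\hfill$\blacksquare$}

\begin{document}

\title{Finite-time Tracking by Homogeneous Gradient Adaptive Control: a Rank Condition and Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A homogeneous finite-time feedback, combined with the gradient adaptation law generated by its Lyapunov function, gives finite-time regulation if the regressor vanishes fast enough at the origin. We study the same controller in tracking, for single-input plants with matched uncertainty and continuous adaptation. Let $d$ be the dimension spanned by the regressor along the reference, and $\mu$ the degree of the Lyapunov function. Under regularity conditions, which hold for Lipschitz regressors that are analytic and periodic along the reference, tracking is finite-time if and only if $d=0$, or $d=1$ and $\mu$ is below an explicit threshold $\mu_*$. Suppose also that $\mu\ne\mu_*$ and that the regressor is persistently exciting on its span (and bounded away from zero when $\mu<\mu_*$). Then the homogeneous norm of the error either vanishes after a finite time or has an envelope of exact order $t^{-1/|\mu-\mu_*|}$. In the analytic periodic case, a modified update of the same dynamic order makes every solution settle, for any $d$.
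\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} many control tasks an uncertain plant has to hold a load or follow a periodic motion. The uncertain terms then remain active on the target trajectory, and a continuous controller can track exactly only by cancelling them exactly. This separates tracking from regulation to a natural equilibrium.

For regulation, adaptive finite-time controllers are available without excitation requirements \cite{Hong}, \cite{ZEP}. The scheme of Zimenko, Efimov and Polyakov \cite[Theorem 6]{ZEP} is particularly simple. It takes a feedback that makes the nominal system finite-time stable and homogeneous, with weights $r$ and degree $\nu<0$, and adds the gradient law generated by a homogeneous Lyapunov function $V$. The regressor must vanish fast enough at the origin. The degree $\mu$ of $V$ does not affect the conclusion, although replacing $V$ by a power of itself changes the controller. We ask what this scheme does when the regressor does not vanish on the target, and how $\mu$ should then be chosen.

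Cruz-Zavala, Moreno and Lor\'ia \cite{CML} point out that such schemes do not apply directly to arbitrary set-points. Their design and that of \cite{Paul} add filtered regressors and obtain finite-time parameter convergence under excitation conditions. For a constant scalar regressor the gradient law is an integral action, as in the higher-order super-twisting algorithm \cite{CHL}, where the extended system is homogeneous. Adaptation of super-twisting type \cite{GM} is discontinuous and is not considered here.

The closest work on vector regressors is that of Rueda-Escobedo and Moreno \cite{RM}, for static regression. Under persistent excitation they prove finite-time convergence of a sublinear gradient estimator for one parameter and asymptotic convergence for several. They also use piecewise constant regressors to show that excitation neither ensures nor excludes finite-time convergence. A related effect occurs in the planar oscillator with sublinear friction, where exceptional orbits stop in finite time and others decay algebraically \cite{DL}, \cite{Vaz}.

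Let $d$ be the dimension spanned by the regressor along the reference, and put $\mu_*=\nu+2\min_i r_i$. We obtain the following classification.
\begin{center}
\begin{tabular}{c|ccc}
 & $\mu<\mu_*$ & $\mu=\mu_*$ & $\mu>\mu_*$\\ \hline
$d=0$ & finite time & finite time & finite time\\
$d=1$ & finite time & exponential & $t^{-1/(\mu-\mu_*)}$\\
$d\ge2$ & $t^{-1/(\mu_*-\mu)}$ & exponential & $t^{-1/(\mu-\mu_*)}$
\end{tabular}
\end{center}
The division into finite-time and other cases holds under Assumptions A.1--A.3 below, for every adaptation gain (Theorem 1). The first row is essentially the result of \cite{ZEP}. The rates describe the envelope of the homogeneous norm of the error on every solution that does not settle. They require persistent excitation on the span and, if $\mu<\mu_*$, a regressor bounded away from zero (Theorem 2).

Under these conditions, two excited directions make the finite-time design converge only polynomially for every degree but one, whereas the classical linear design converges exponentially \cite{NA}. We also show how to recover finite-time convergence without additional states, by using one power of $V$ for each excited direction. This result is local under a Wronskian condition (Theorem 3) and has a global version for analytic periodic regressors (Corollary 1).

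Section II fixes the notation. Section III states the assumptions and derives the energy estimates. Section IV contains the main results and examples, and Section V concludes.

\section{Notation}

\begin{itemize}
\item $|\cdot|$ is the Euclidean norm or the length of an interval, $I$ is the identity matrix, and $\overline{1,m}$ stands for $1,\dots,m$;
\item For positive weights $r_1,\dots,r_n$ we put $r_{\min}=\min_i r_i$, $D_r(\lambda)=\mathrm{diag}\{\lambda^{r_i}\}$ and $\|e\|_r=\max_i|e_i|^{1/r_i}$;
\item A function $g$ is $r$-homogeneous of degree $b$ if $g(D_r(\lambda)e)=\lambda^bg(e)$ for all $e$ and $\lambda>0$. A vector field has degree $\nu$ if its $i$th component has degree $r_i+\nu$;
\item $DV(e)f(e)$ is the derivative of $V$ along $f$;
\item $c$ and $C$ are positive constants that may change from line to line. We write $F=O(G)$ if $|F|\le CG$, and $F\asymp G$ if $cG\le F\le CG$.
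\end{itemize}

\section{Preliminaries}

Consider a plant and a reference trajectory
\begin{equation}\label{plant}
\dot x=Ax+B\left(\phi(t,x)^T\theta+u\right),\qquad \dot x_d=Ax_d+Bu_d .
\end{equation}
Here $x\in\mathbb R^n$ is measured, $u\in\mathbb R$, $\theta\in\mathbb R^q$ is unknown, $(A,B)$ is controllable, and $\phi$, $u_d$ are known and continuous. With $e=x-x_d$, the controller of \cite{ZEP} takes the form
\begin{align}
u&=u_d+u_{FTS}(e)-\phi(t,x)^T\omega,\label{u}\\
\dot\omega&=\gamma\phi(t,x)h(e),\qquad h(e)=\frac{\partial V(e)}{\partial e}B,\quad h(0)=0,\label{grad}
\end{align}
where $\gamma>0$. Put $\tth=\theta-\omega$, $f(e)=Ae+Bu_{FTS}(e)$, $\psi(t)=\phi(t,x_d(t))$ and $\Delta(t,e)=\phi(t,x_d(t)+e)-\psi(t)$. The closed-loop system is
\begin{equation}\label{cl}
\dot e=f(e)+B(\psi+\Delta)^T\tth,\qquad \dot{\tth}=-\gamma(\psi+\Delta)h(e).
\end{equation}
The next two assumptions are in force throughout.

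\textbf{(A.1)} The field $f$ is continuous and $r$-homogeneous of degree $\nu<0$, and the origin is a finite-time stable equilibrium of $\dot e=f(e)$. The function $V$ is positive definite and $r$-homogeneous of degree $\mu>r_{\min}$. On $\mathbb R^n\setminus\{0\}$ it is $C^1$ and satisfies $DV(e)f(e)<0$.

\textbf{(A.2)} The function $\psi$ is $C^2$, and $\psi,\dot\psi,\ddot\psi$ are bounded. The function $\Delta$ is bounded for bounded $e$, uniformly in $t$, and $|\Delta(t,e)|\le C\|e\|_r^\delta$ for $\|e\|_r\le1$, where $\delta>\nu+r_{\min}$.

The inequality $\mu>r_{\min}$ is automatic if $V$ is $C^1$ at the origin. The conditions on $\Delta$ hold with $\delta=r_{\min}$ if $x_d$ is bounded and $\phi$ is locally Lipschitz in $x$, uniformly in $t$.

The spaces $\mathrm{span}\{\psi(s):s\ge t\}$ decrease with $t$, so they are eventually equal to one space $S$. We shift the origin of time so that this holds for all $t\ge0$. Let $d=\dim S$, and let $\Pi$ be the orthogonal projection onto $S$. The following assumptions are used only where indicated.

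\textbf{(A.3)} Either $\psi\equiv0$, or $\psi(t)=a(t)\xi(t)$ with a scalar $a$ and a globally Lipschitz unit vector $\xi$, and
$$
\lim_{\epsilon\to0}\ \sup_{t\ge0}\ \mathrm{meas}\{s\in[t,t+1]:|\psi(s)|<\epsilon\}=0 .
$$

\textbf{(A.4)} There are $T,\vartheta>0$ such that $\int_t^{t+T}\psi\psi^Tds\ge\vartheta\Pi$ for all $t\ge0$.

\textbf{Remark 1} Assumption A.3 holds if $\inf|\psi|>0$. It also holds if $\psi$ is periodic and real analytic. Indeed, unless $\psi\equiv0$, there are finitely many zeros per period. Near a zero $t_1$ we have $\psi=(t-t_1)^j\psi_1(t)$ with $\psi_1(t_1)\ne0$, so a choice of signs makes $\pm\psi/|\psi|$ analytic and periodic up to sign. Assumption A.4 is persistent excitation on $S$ and holds for every periodic $\psi$.

\subsection{Output Finite-Time Stability}

Solutions of (\ref{cl}) need not be unique. Our statements concern all of them, with any initial time $t_0\ge0$.

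\textbf{Definition 1} \textit{A solution settles if $e(t)=0$ for all sufficiently large $t$. The system (\ref{cl}) is output finite-time stable (OFTS) if its origin is uniformly globally stable and, for every bounded set of initial values, there is $T_0$ independent of $t_0$ such that $e(t)=0$ for $t\ge t_0+T_0$.}

We use the following comparison fact. If $L\ge0$ and $\dot L\le-cL^\sigma+b$ on $[t,\infty)$, with $\sigma\in(0,1)$ and $b\ge0$, then
\begin{equation}\label{comp}
L(s)\le(2b/c)^{1/\sigma}\quad\text{for}\quad s\ge t+\frac{2L(t)^{1-\sigma}}{c(1-\sigma)},
\end{equation}
because $\dot L\le-cL^\sigma/2$ above this level.

\subsection{Homogeneity}

Put $\rho=\|e\|_r$, $y=B^Te/|B|^2$ and
$$
k=r_{\min}+\nu,\qquad p=\mu-r_{\min},\qquad m=\min\{k,p\},\qquad \mu_*=\nu+2r_{\min}.
$$
Then $k+p=\mu+\nu<\mu$ and $p-k=\mu-\mu_*$.

\textbf{Lemma 1} \textit{We have $k>0$ and}
\begin{equation}\label{hom}
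V\asymp\rho^\mu,\quad -DVf\asymp\rho^{k+p},\quad h=O(\rho^p),\quad B^Tf=O(\rho^k),\quad y=O(\rho^{r_{\min}}).
\end{equation}

\textbf{Proof of Lemma 1} No component of $f$ is identically zero, since the origin is attractive. If $B_i=0$, then $f_i$ is a nonzero linear form of degree $r_i+\nu$, so some weight equals $r_i+\nu<r_i$. Hence the minimal weight occurs at an index with $B_i\ne0$.

Suppose that $B_iB_j\ne0$ and $r_i\ne r_j$. The function $B_jf_i-B_if_j$ is linear. Evaluating it at $e$ and at $D_r(2)e$ gives two independent linear equations for $f_i(e)$ and $f_j(e)$, which show that $f_i$ is linear. Then $u_{FTS}$ and $f$ are linear, contradicting finite-time stability. Thus $r_i=r_{\min}$ whenever $B_i\ne0$.

For such $i$, the nonzero continuous function $f_i$ has degree $k$ and vanishes at the origin, so $k>0$. Each function in (\ref{hom}) is homogeneous of the indicated degree, and the bounds follow by compactness of $\{\rho=1\}$. \fin

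In particular, the right-hand side of (\ref{cl}) is continuous. The formula $\dot V=DVf+h(\psi+\Delta)^T\tth$ holds when $e(t)\neq0$, and its right-hand side extends continuously by zero to $e=0$. By the mean value theorem it therefore holds for all $t$.

\subsection{Energy Estimates}

Define
$$
W=V+\frac{|\tth|^2}{2\gamma},\qquad E=V+\frac{|\Pi\tth|^2}{2\gamma},\qquad \zeta=\psi^T\tth .
$$
As in \cite{ZEP}, $\dot W=DVf\le0$. Thus the solutions are forward complete and the origin is uniformly globally stable. Fix $M>0$ and consider solutions with $W(t_0)\le M$. Unless stated otherwise, constants may depend on $M$ and on the system, but not on $t_0$ or on the solution. We have
\begin{equation}\label{basic}
\int_{t_0}^\infty\rho^{k+p}dt\le C,\qquad \dot y=\zeta+O(\rho^k),\qquad \dot{\tth}=O(\rho^p).
\end{equation}
Also $\dot E=DVf+h\Delta^T(I-\Pi)\tth=O(\rho^{k+p})$. Since $\delta>k$, there is $E_*\in(0,1]$ such that $E\le2E_*$ implies $\rho\le1$ and
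\begin{equation}\label{dE}
-\dot E\asymp\rho^{k+p},\qquad \dot V\le-c\rho^{k+p}+h\zeta .
\end{equation}
Consequently, if $E_0=E(t)\le E_*$, then $E$ is nonincreasing on $[t,\infty)$, and on this half-line
\begin{equation}\label{small}
\rho\le CE_0^{1/\mu},\qquad |\Pi\tth|\le CE_0^{1/2},\qquad \int_t^\infty\rho^{b}ds\le CE_0^{1+(b-k-p)/\mu}\quad(b\ge k+p).
\end{equation}

A solution settles if and only if $E$ vanishes at some instant. Sufficiency follows from (\ref{dE}). Conversely, if $e\equiv0$ on a half-line, then $\tth$ is constant and $\psi^T\tth\equiv0$ there, so $\Pi\tth=0$.

The next lemma adapts the usual excitation argument \cite{NA}, \cite{RM}. Put $\chi=(k+p)/(2m)\ge1$.

\textbf{Lemma 2} \textit{Let A.4 hold and $T_1=T+2$. Then
\begin{equation}\label{obs}
|\Pi\tth(t)|\le C\int_t^{t+T_1}\rho^m ds .
\end{equation}
Moreover, $E(t)\le C(1+t-t_0)^{-1/(\chi-1)}$ if $p\ne k$, and $E(t)\le C\exp(-c(t-t_0))$ if $p=k$.}

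\textbf{Proof of Lemma 2} All integrals are over $[t,t+T_1]$. Let $v=\Pi\tth(t)$, $I_1=\int\rho^m$ and $I_2=\int\rho^{k+p}$. By (\ref{basic}) and boundedness of $\rho$, on this interval
$$
|\Pi\tth-v|\le CI_1,\qquad \psi^Tv=\dot y+O(\rho^m+I_1).
$$
Let $\varphi$ be the trapezoidal function that vanishes at the endpoints and equals $1$ on $[t+1,t+T+1]$. Multiplying by $\varphi\,\psi^Tv$ and integrating by parts gives
$$
\vartheta|v|^2\le\int\varphi\,(\psi^Tv)^2\le C|v|\int(|y|+\rho^m+I_1)\le C|v|I_1 .
$$
This is (\ref{obs}). By H\"older's inequality, $|\Pi\tth|^2\le CI_1^2\le CI_2^{1/\chi}$ on the interval. At some point of it we also have $V\le C\rho^{k+p}\le CI_2$. Since $\dot E=O(\rho^{k+p})$ and $I_2$ is bounded, it follows that $E(t)^\chi\le CI_2$.

Apply this to consecutive intervals. By (\ref{basic}), $E\le E_*$ after a bounded time. From then on (\ref{dE}) gives $E(t+T_1)\le E(t)-cE(t)^\chi$. For $\chi=1$ this is exponential decay. For $\chi>1$, convexity shows that $E^{1-\chi}$ increases by at least $c(\chi-1)$ at each step as long as $E>0$. \fin

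\section{Main result}

\subsection{On Necessary and Sufficient Condition for Finite-Time Tracking}

When $\mu<\mu_*$, the quantities $V$ and $\zeta^2$ are on average much smaller than $E$. For $d=1$ they account for all of $E$, which forces finite-time convergence. For $d\ge2$ the same estimate will show that the rest of $E$ is almost conserved.

\textbf{Lemma 3} \textit{Let $p<k$ and $\eta=\min\{k-p,-\nu\}/\mu$. If $E_0=E(t)\le E_*$, then}
$$
\int_t^{t+1}(V+\zeta^2)\,ds\le CE_0^{1+\eta}.
$$

\textbf{Proof of Lemma 3} Since $\dot\psi\in S$, we have $\dot\zeta=O(E_0^{1/2}+\rho^p)$. By (\ref{hom}), (\ref{basic}) and Young's inequality,
$$
\frac{d}{ds}(y\zeta)\ge\frac{\zeta^2}{2}-C\left(\rho^{2k}+\rho^\mu+\rho^{r_{\min}}E_0^{1/2}\right).
$$
By (\ref{small}), the integrals of $\rho^{2k}$ and $\rho^\mu$ are $O(E_0^{1+\eta})$. Both $y\zeta$ and $\rho^{r_{\min}}E_0^{1/2}$ are $O(E_0^{1/2+r_{\min}/\mu})$, and
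$$
\frac12+\frac{r_{\min}}\mu=1+\frac{k-p-\nu}{2\mu}\ge1+\eta .
$$
Integration gives the claim. \fin

\textbf{Theorem 1} \textit{Let A.1--A.3 hold and $\gamma>0$. The following claims are equivalent:
\begin{itemize}
\item[(a)] the system (\ref{cl}) is OFTS;
\item[(b)] every solution settles;
\item[(c)] either $d=0$, or $d=1$ and $\mu<\mu_*$.
\end{itemize}
Suppose that (c) fails, and fix $t_0$ and $(I-\Pi)\tth(t_0)$. Then the initial values $(e,\Pi\tth)\in\mathbb R^n\times S$ from which some solution settles occupy a fraction of the volume of $\{E\le\varepsilon\}$ that tends to zero as $\varepsilon\to0$.}

\textbf{Proof of Theorem 1} Clearly (a) implies (b).

\emph{Step 1: (c) implies (a).} If $d=0$, then A.4 is trivial and $E=V$. By Lemma 2, $V\le E_*$ after a bounded time. Then $\dot V\le-cV^{(k+p)/\mu}$, and (\ref{comp}) applies with $b=0$.

Let $d=1$ and $p<k$. By A.3 and boundedness of $\dot\psi$, there are $a_0,\ell_0\in(0,1]$ such that every interval of length $2$ contains an interval $J$ of length $\ell_0$ on which $|\psi|\ge a_0$. Hence A.4 holds, and $E\to0$ uniformly by Lemma 2. On $J$ we have $E\le C(V+\zeta^2)$. If $[t,t+\ell]\subset J$ and $E(t)\le E_*$, monotonicity of $E$ and Lemma 3 give
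$$
\ell E(t+\ell)\le C_1E(t)^{1+\eta}
$$
for some constant $C_1$. Thus $E$ halves within time $2C_1E(t)^\eta$. Starting from the value $E_0$ at the left end of $J$, the successive halving times have sum at most $2C_1E_0^\eta/(1-2^{-\eta})$. For small $E_0$ this is less than $\ell_0$, so $E$ vanishes in $J$. This proves (a).

\emph{Step 2: an almost conserved quantity.} Suppose that (c) fails. Define $P=|w|^2/(2\gamma)\le E$, where
$$
w=\Pi\tth\quad\text{if }p\ge k,\qquad\qquad w=\Pi\tth-z\xi,\quad z=\xi^T\tth\quad\text{if }p<k .
$$
Here $\xi(t)\in S$ for all $t$, since $\xi$ is continuous and $\psi\ne0$ almost everywhere. We claim that for every $\beta\in(0,1/2]$ there are $\ell\in(0,1]$ and $\varepsilon_\beta\in(0,E_*]$ such that $E_0=E(t)\le\varepsilon_\beta$ implies
\begin{equation}\label{cone}
\int_t^{t+\ell}|\dot P|\,ds+\frac1\ell\int_t^{t+\ell}(E-P)\,ds\le\frac\beta2E_0 .
\end{equation}

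If $p\ge k$, then $E-P=V$ and $|\dot P|\le CE_0^{1/2}\rho^p$. By (\ref{small}) and H\"older's inequality, the left side of (\ref{cone}) is at most
$$
C\ell^{k/(k+p)}E_0^{1/2+p/(k+p)}+C\ell^{-1}E_0^{1-\nu/\mu}.
$$
The first exponent of $E_0$ is at least $1$ and the second exceeds $1$. It suffices to choose first $\ell$ and then $\varepsilon_\beta$ small.

If $p<k$, take $\ell=1$. Since $2\gamma P=|\Pi\tth|^2-z^2$, we have $\gamma\dot P=w^T\dot{\tth}-z\dot\xi^T\tth$ almost everywhere. As $w^T\psi=0$ and $\dot\xi\in S$,
$$
|\dot P|\le CE_0^{1/2}\left(\rho^{k+p}+|z|\right),\qquad E-P=V+\frac{z^2}{2\gamma}.
$$
Also $|\zeta|=|\psi||z|$. Hence Lemma 3 gives, for every $\epsilon>0$,
$$
\int_t^{t+1}z^2ds\le CE_0\,\mathrm{meas}\{s\in[t,t+1]:|\psi(s)|<\epsilon\}+C\epsilon^{-2}E_0^{1+\eta}.
$$
By A.3 the integral is $o(E_0)$ as $E_0\to0$, uniformly in $t$. Together with (\ref{small}) and the Cauchy--Schwarz inequality, this proves (\ref{cone}).

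\emph{Step 3: solutions that do not settle.} Let $0<E_0=E(t)\le\varepsilon_\beta$ and $P(t)\ge\beta E_0$. By (\ref{cone}), $P(t+\ell)\ge\beta E_0/2>0$ and
$$
E(t+\ell)\le\frac1\ell\int_t^{t+\ell}E\,ds\le P(t+\ell)+\frac\beta2E_0\le2P(t+\ell).
$$
So the conditions $0<E\le\varepsilon_\beta$ and $P\ge\beta E$ hold again at $t+\ell$. By induction, the solution does not settle.

For $\varepsilon\le\varepsilon_\beta$, the nonzero settling initial values in $\{E\le\varepsilon\}$ therefore lie in $\{P<\beta E\}$. The linear map $(e,\Pi\tth)\mapsto(D_r(\lambda)e,\lambda^{\mu/2}\Pi\tth)$ multiplies $E$ and $P$ by $\lambda^\mu$, so the volume fraction of this set does not depend on $\varepsilon$. Since (c) fails, $\{P=0\}$ is a proper subspace of $\mathbb R^n\times S$. The fraction thus tends to zero with $\beta$. This proves the last claim and shows that (b) implies (c). \fin

\textbf{Remark 2} Assumption A.3 cannot be dropped. Let $\Delta=0$ and $\mu<\mu_*$, and let the two components of $\psi$ be smooth periodic bumps with disjoint supports. Each component of $\tth$ is frozen while the other is adapted, so Lemma 2 and the argument of Step 1 eliminate them one after the other. This parallels the orthogonal piecewise constant example in \cite{RM}.

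\subsection{Convergence Rates}

Lemma 2 bounds $E$ from above. A matching lower bound needs a sharp estimate of $\rho$ in terms of $E$. Its proof adds a cross term to an energy function, a standard way to obtain strict Lyapunov functions (see, for example, \cite{CML}, \cite{CHL}).

\textbf{Lemma 4} \textit{Let $p\ge k$ or $\inf|\psi|>0$. There are $\varepsilon,\alpha>0$ such that $0<E_0=E(t)\le\varepsilon$ implies}
$$
\rho(s)\le CE_0^{1/(2m)}\quad\text{for all }s\ge t+CE_0^\alpha .
$$

\textbf{Proof of Lemma 4} Take $\varepsilon\le E_*$ and put $\lambda=E_0^{1/(2m)}\le1$. Suppose first that $|\zeta|\le C\lambda^k$ from some time $t'\ge t$ on. Then (\ref{dE}) and Young's inequality give $\dot V\le-cV^{(k+p)/\mu}+C\lambda^{k+p}$, so by (\ref{comp})
\begin{equation}\label{iss}
\rho(s)\le C\lambda\quad\text{for }s\ge t'+CE_0^{-\nu/\mu}.
\end{equation}
For $p\ge k$ we may take $t'=t$, which proves the lemma in this case.

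Let $p<k$, so that $E_0=\lambda^{2p}$. Put $a=|\psi|$, $\xi=\psi/a$, $z=\xi^T\tth$ and $g=\dot\xi^T\tth$. The vectors $\xi,\dot\xi,\ddot\xi$ are bounded and lie in $S$, and $\dot\xi^T\psi=0$. Hence $z,g=O(\lambda^p)$ on $[t,\infty)$, and
$$
\dot y=az+O(\rho^k),\qquad \dot z=g-\gamma ah+O(\rho^{\delta+p}),\qquad \dot g=O(\lambda^p+\rho^{\delta+p}).
$$
Since $|gy|\le C\lambda^p\rho^{\mu-p}$, Young's inequality provides a constant $K$ for which
$$
G=V+\frac{z^2}{2\gamma}-\frac{gy}{\gamma a}+K\lambda^\mu\asymp\rho^\mu+z^2+\lambda^\mu .
$$
In $\dot G$ the terms $azh$ and $zg/\gamma$ cancel. Using $|y|\le C\rho^k$, we obtain for small $\varepsilon$
\begin{equation}\label{dG}
\dot G=DVf+O(\rho^{\delta+p}+\lambda^p\rho^k)\le-c\rho^{k+p}+C\lambda^{k+p}.
\end{equation}
The equations for $y$ and $z$ also give
\begin{equation}\label{yz}
\frac{d}{ds}(yz)\ge cG-C\left(\rho^kG^{1/2}+\rho^\mu+\lambda^\mu\right).
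\end{equation}

Put $b=\min\{2k,\mu\}$ and $\sigma=(k+p)/b$. Then $1/2+p/\mu\le\sigma<1$. Multiply (\ref{yz}) by $G^{\sigma-1}$, use $G\ge c\max\{\rho^\mu,\lambda^\mu\}$, and apply Young's inequality to $\rho^kG^{\sigma-1/2}$. This yields
\begin{equation}\label{yz2}
G^{\sigma-1}\frac{d}{ds}(yz)\ge cG^\sigma-C\left(\rho^{2k\sigma}+\rho^{\mu\sigma}+\lambda^{\mu\sigma}\right)\ge cG^\sigma-C\left(\rho^{k+p}+\lambda^{k+p}\right).
\end{equation}
The function $Q=G^{\sigma-2}yz$ is bounded, since $|Q|\le CG^{\sigma-1/2-p/\mu}$. For a small constant $\epsilon>0$, the function $L=G-\epsilon G^{\sigma-1}yz$ therefore satisfies $L\asymp G$ and, by (\ref{dG}) and (\ref{yz2}),
$$
\dot L=\big(1+\epsilon(1-\sigma)Q\big)\dot G-\epsilon G^{\sigma-1}\frac{d}{ds}(yz)\le-cL^\sigma+C\lambda^{k+p}.
$$
As $\mu>2p$, we have $L(t)\le CE_0$. By (\ref{comp}), $G\le C\lambda^b$ after time $CE_0^{1-\sigma}$. If $b=\mu$, this gives $\rho\le C\lambda$. If $b=2k$, it gives $|\zeta|\le C\lambda^k$, and (\ref{iss}) applies. \fin

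\textbf{Theorem 2} \textit{Let A.1, A.2 and A.4 hold with $d\ge1$. If $\mu<\mu_*$, assume also that $\inf|\psi|>0$. Consider any solution of (\ref{cl}) that does not settle. If $\mu\ne\mu_*$, then for all large $t$
\begin{equation}\label{rates}
\max_{s\in[t,t+T+2]}\|e(s)\|_r\asymp t^{-1/|\mu-\mu_*|},\qquad |\Pi\tth(t)|\asymp t^{-m/|\mu-\mu_*|}.
\end{equation}
If $\mu=\mu_*$, both quantities lie between $\exp(-Ct)$ and $\exp(-ct)$ for all large $t$. The constants here may depend on the solution.}

\textbf{Proof of Theorem 2} We have $E>0$, and $E\to0$ by Lemma 2. For large $j$, let $t_j$ be the first time at which $E=2^{-j}$, and let $\ell_j=C2^{-\alpha j}$ be the corresponding delay in Lemma 4. Since $t_j\to\infty$ and $\sum\ell_j<\infty$, there are arbitrarily large $j$ with
\begin{equation}\label{slow}
t_{j+1}-t_j>\ell_j .
\end{equation}
For such $j$, Lemma 4 gives $\rho\le C2^{-j/(2m)}$ on $[t_{j+1},t_{j+2}]$. By (\ref{dE}), $-\dot E\le C2^{-j\chi}$ there. Therefore
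$$
t_{j+2}-t_{j+1}\ge c2^{j(\chi-1)}\ge c>\ell_{j+1},
$$
provided $j$ is large. By induction, (\ref{slow}) holds for all large $j$. Thus, for all large $t$,
$$
\rho\le CE^{1/(2m)},\qquad \dot E\ge-CE^\chi .
$$
The second inequality and Lemma 2 give $E\asymp t^{-1/(\chi-1)}$ if $\chi>1$, and two-sided exponential bounds if $\chi=1$.

Since $\mu>2m$, the first inequality gives $V=o(E)$, so $|\Pi\tth|\asymp E^{1/2}$. Together with (\ref{obs}) and monotonicity of $E$, it also gives $\max_{[t,t+T_1]}\rho\asymp E(t)^{1/(2m)}$. Finally, $\chi-1=|\mu-\mu_*|/(2m)$. \fin

\textbf{Remark 3} Steps 2 and 3 of the proof of Theorem 1 do not use A.3 when $\mu\ge\mu_*$. Hence, unless $d=1$ and $\mu<\mu_*$, the solutions described by Theorem 2 exist, and their initial values have density one at the target in the sense of Theorem 1.

\textbf{Example 1} The plant in \cite[Example 3]{ZEP} is
$$
\dot x_1=x_2,\qquad \dot x_2=\theta_1\sin(x_1x_2)+\theta_2x_2^2+u .
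$$
It is controlled with the feedback of \cite{BB}, for which $r=[3/2\;\,1]^T$ and $\nu=-1/2$, so $\mu_*=3/2$. Let $V$ satisfy A.1 with $\mu=5/2$, the degree used in \cite{ZEP}. Regulation to the origin is finite-time. For $x_d=[\sin t\;\cos t]^T$, however, $\psi=[\sin(\sin t\cos t)\;\,\cos^2t]^T$ is analytic and periodic, and $d=2$. On every solution that does not settle, the envelope of $\|e\|_r$ has order $1/t$ and $|\tth|\asymp t^{-1/2}$. By Theorem 1, no choice of $\gamma$, or of $u_{FTS}$ and $V$ within A.1, makes the system OFTS.

\textbf{Example 2} Use the same $u_{FTS}$ and $V$ to hold the pendulum
$$
\dot x_1=x_2,\qquad \dot x_2=\theta_1\sin x_1+\theta_2x_2+u
$$
at $x_d=[\pi/2\;\,0]^T$. Now $\psi=[1\;\,0]^T$ and $d=1$. The system is not OFTS, and the envelope of a non-settling error again has order $1/t$. Replacing $V$ by $\sqrt V$ in (\ref{grad}) gives $\mu=5/4\in(r_{\min},\mu_*)$. The system then becomes OFTS for every $\gamma>0$.

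\subsection{Adaptive Control Design}

The obstruction for $d\ge2$ can be removed by changing only the update (\ref{grad}). Let $d\ge1$, and choose numbers $k=p_0>p_1>\dots>p_d>0$ whose gaps $\tau_i=p_{i-1}-p_i$ satisfy
$$
\tau_0:=-\nu>\tau_1>\dots>\tau_d>0 .
$$
Any sufficiently small decreasing gaps will do. Put
$$
V_i=V^{(p_i+r_{\min})/\mu},\qquad h_i=\frac{\partial V_i}{\partial e}B,\quad h_i(0)=0,\qquad \Psi=\left[\psi\;\;\dot\psi\;\cdots\;\psi^{(d-1)}\right].
$$
Each $V_i$ satisfies A.1, so (\ref{hom}) holds for $V_i$ and $h_i$ with $p_i$ in place of $p$. Where $\Psi$ has rank $d$, define
\begin{equation}\label{new}
\dot\omega=\kappa(t,e):=\Psi(\Psi^T\Psi)^{-1}\left[\gamma_1h_1(e)\;\cdots\;\gamma_dh_d(e)\right]^T .
\end{equation}
The decreasing gaps separate the time scales near the target, so the gains need no tuning. Strictly decreasing degrees play a similar role in the local asymptotic stability of chains of power integrators \cite{ZQ}.

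\textbf{Theorem 3} \textit{Let A.1 and A.2 hold, and let $\gamma_1,\dots,\gamma_d>0$ be arbitrary. Suppose that on a time interval $\mathcal J$ the function $\psi$ is $C^d$ with bounded derivatives and $\Psi^T\Psi\ge cI$. For every $M$ there are $\varepsilon,\alpha,C>0$ such that every solution of (\ref{plant}), (\ref{u}), (\ref{new}) with $t_0\in\mathcal J$, $W(t_0)\le M$ and $E(t_0)\le\varepsilon$ satisfies, for $t\in\mathcal J$,}
$$
E(t)\le CE(t_0)^\alpha\quad\text{if }t\ge t_0,\qquad\qquad E(t)=0\quad\text{if }t\ge t_0+CE(t_0)^\alpha .
$$

\textbf{Proof of Theorem 3} Put $z_i=(\psi^{(i-1)})^T\tth$ for $i=\overline{1,d+1}$. The columns of $\Psi$ form a basis of $S$. Hence $(I-\Pi)\tth$ is constant, $\max_{i\le d}|z_i|\asymp|\Pi\tth|$ and $z_{d+1}=O(|\Pi\tth|)$. Moreover, $\dot z_i=z_{i+1}-\gamma_ih_i$ for $i\le d$. For a small $\lambda>0$ define $\varrho=\rho/\lambda$, $Z_i=z_i/\lambda^{p_{i-1}}$ and $H_i=\gamma_ih_i/\lambda^{p_i}$. Then
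\begin{equation}\label{Z}
\lambda^{\tau_i}\dot Z_i=Z_{i+1}-H_i,\qquad i=\overline{1,d}.
\end{equation}
Call a compact time interval admissible if on it $\varrho\le1$ and $|Z_i|\le1$ for $i\le d$. On such an interval $H_i=O(1)$ and $Z_{d+1}=O(\lambda^{\tau_d})$.

We first prove the following for each $i=\overline{1,d}$. For every $\epsilon>0$ there are $\epsilon',C>0$ such that, for all small $\lambda$, all $j=\overline{1,d}$ and all admissible $J$,
\begin{align}
Z_i\ge\epsilon\text{ on }J\quad&\Longrightarrow\quad\int_JH_j\,dt\ge\epsilon'|J|-C\lambda^{\tau_{i-1}},\label{Sa}\\
Z_i\ge-\epsilon'\text{ on }J\quad&\Longrightarrow\quad\int_JH_j\,dt\ge-\epsilon|J|-C\lambda^{\tau_{i-1}}.\label{Sb}
\end{align}
Both statements survive a decrease of $\epsilon'$, so they can be proved separately. Their mirror images, for $-Z_i$ and $-H_j$, follow from the same arguments after changing the signs of $B$ and $\tth$ while keeping $f$.

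\emph{Step 1: the case $i=1$.} The function $U_j=\gamma_jV_j/\lambda^{p_j+r_{\min}}$ is bounded on $J$, uniformly in $\lambda$. As in (\ref{dE}), for small $\lambda$,
$$
\lambda^{\tau_0}\dot U_j\le-c\varrho^{k+p_j}+H_jZ_1 .
$$
Let $b\ge0$ be a constant such that $v=Z_1+b\ge v_0>0$ on $J$. Divide by $v$ and integrate by parts, using $\dot v=O(\lambda^{-\tau_1})$ and $H_j=O(\varrho^{p_j})$. This gives
\begin{equation}\label{base}
\int_JH_j\,dt\ge\int_J\frac{c\varrho^{k+p_j}-Cb\varrho^{p_j}}{v}\,dt-C(v_0)\left(\lambda^{\tau_0}+\lambda^{\tau_0-\tau_1}|J|\right).
\end{equation}
For (\ref{Sb}), take $b=2\epsilon'$ and $v_0=\epsilon'$. By Young's inequality the integrand is at least $-C(\epsilon')^{p_j/k}$. It suffices to choose first $\epsilon'$ and then $\lambda$ small.

For (\ref{Sa}), take $b=0$ and $v_0=\epsilon$. The integrand is at least $c\varrho^{k+p_j}$. Integrating $\dot y=z_1+O(\rho^k)$, with $y=O(\lambda^{k+\tau_0})$, gives $\int_J\varrho^kdt\ge c_1\epsilon|J|-C\lambda^{\tau_0}$ for some $c_1>0$. Now use $\varrho^{k+p_j}\ge s^{p_j}(\varrho^k-s^k)$ with $s^k=c_1\epsilon/2$, and take $\lambda$ small in (\ref{base}).

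\emph{Step 2: induction.} Equation (\ref{Z}) has the following consequence, where $o(1)$ refers to $\lambda\to0$.

(D) Let $i\le d$, let $J$ be admissible, and fix $b\in\mathbb R$. Suppose that $\int_{J'}(Z_{i+1}-H_i)\,dt\ge c|J'|-C\lambda^{\tau_{i-1}}$ for every subinterval $J'$ on which $Z_i\le b$. Then $Z_i\ge\min\{Z_i(\min J),b\}-o(1)$ on $J$, and $Z_i\ge b-o(1)$ outside an initial part of length $O(\lambda^{\tau_i})$.

Indeed, the increment of $Z_i$ over any such $J'$ is at least $c\lambda^{-\tau_i}|J'|-C\lambda^{\tau_{i-1}-\tau_i}$, and $|Z_i|\le1$.

Assume (\ref{Sa}), (\ref{Sb}) and their mirror images for some $i<d$. Let $Z_{i+1}\ge\epsilon$ on $J$. The mirror image of (\ref{Sb}), with $\epsilon/2$, provides $b>0$ for which (D) applies. So $Z_i\ge b/2$ outside the initial part. Apply (\ref{Sa}) there and use $H_j=O(1)$ on the initial part. This proves (\ref{Sa}) for $i+1$.

Next, given $\epsilon$, let $b>0$ be the number $\epsilon'$ in (\ref{Sb}) for $i$. The mirror image of (\ref{Sa}) provides $b'>0$ such that $-\int_{J'}H_i\,dt\ge b'|J'|-C\lambda^{\tau_{i-1}}$ whenever $Z_i\le-b/2$ on $J'$. If $Z_{i+1}\ge-b'/2$ on $J$, then (D) gives $Z_i\ge-b$ outside the initial part. Applying (\ref{Sb}) there proves (\ref{Sb}) for $i+1$.

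\emph{Step 3: contraction.} Choose $b_0>0$ such that $V^{1/\mu}\le b_0\lambda$ implies $\rho\le\lambda$. Choose $b_1\in(0,1]$ such that, on admissible intervals and for small $\lambda$, the inequalities $|Z_1|\le b_1$ and $V^{1/\mu}\ge b_0\lambda/4$ imply $\dot V\le-c\lambda^{k+p}$. For $i=\overline{1,d}$, let $b_{i+1}=\min\{1,\epsilon'/2\}$, where $\epsilon'$ is given by (\ref{Sa}) and its mirror image for $\epsilon=8^{-p_{i-1}}b_i$. Define
$$
N=\max\left\{V^{1/\mu}/b_0,\ \max_{i\le d}\left(|z_i|/b_i\right)^{1/p_{i-1}}\right\}.
$$
For small $\lambda$, an interval on which $N\le\lambda$ is admissible, and $|Z_i|\le b_i$ on it for all $i\le d+1$.

Start with $N\le\lambda/2$. As long as $N\le\lambda$, property (D) with $b=-8^{-p_{i-1}}b_i$ and its mirror image give
$$
|Z_i|\le2^{-p_{i-1}}b_i+o(1)<b_i,\qquad i=\overline{1,d}.
$$
They also give $|Z_i|\le4^{-p_{i-1}}b_i$ after time $O(\lambda^{\tau_i})$. By the choice of $b_1$, $V^{1/\mu}$ stays at most $b_0\lambda/2$, and it is at most $b_0\lambda/4$ after time $O(\lambda^{\tau_0})$. Thus $N$ never reaches $\lambda$, and $N\le\lambda/4$ after time $O(\lambda^{\tau_d})$.

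Repeat the argument with $\lambda/2,\lambda/4,\dots$ and sum the times. We obtain $N=0$ after time $O(\lambda^{\tau_d})$. Near zero each of $N$ and $E$ is bounded by a constant times a positive power of the other, which gives the theorem. \fin

To obtain a global result, let $\psi$ be real analytic and $T$-periodic, with $d\ge1$. Its coordinates in a basis of $S$ are linearly independent analytic functions, so their Wronskian is not identically zero. Hence $\Psi$ has rank $d$ on some interval $[t_*,t_*+\ell_*]$ with $0<\ell_*<T$. Define the windows
$$
\mathcal J_j=\left[t_*+2^jT,\ t_*+2^jT+\ell_*/j^2\right),\qquad j\ge1 .
$$
Let $\Lambda(t,e)=\max\{0,\min\{1,2-\|e\|_r\}\}$ on the windows and $\Lambda=0$ elsewhere, and use
\begin{equation}\label{glob}
\dot\omega=(1-\Lambda)\gamma\phi(t,x)h(e)+\Lambda\,\kappa(t,e).
\end{equation}
The last term is taken to be zero outside the windows. The control (\ref{u}) remains continuous and still has $q$ adjustable parameters.

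\textbf{Corollary 1} \textit{Let A.1 and A.2 hold, and let $\psi$ be real analytic and periodic with $d\ge1$. For any positive gains $\gamma,\gamma_1,\dots,\gamma_d$, every solution of (\ref{plant}), (\ref{u}), (\ref{glob}) has bounded $e$ and $\omega$, and both $e$ and $\Pi\tth$ vanish after a finite time.}

\textbf{Proof of Corollary 1} We have $\dot W=DVf+\Lambda\tth^T(\phi h-\kappa/\gamma)$ almost everywhere. Since $\Lambda=0$ for $\rho\ge2$, this gives $\dot W\le C_0\sqrt W$ on the windows, with $C_0$ independent of the solution, and $\dot W\le0$ elsewhere. The windows have finite total length, so $W$ is bounded by some $M$.

Between $\mathcal J_{j-1}$ and $\mathcal J_j$ the solution obeys (\ref{cl}) for a time of at least $(2^{j-1}-1)T$. By Lemma 2, $E\le C2^{-cj}$ at the start of $\mathcal J_j$. By periodicity, the constants of Theorem 3 are the same for all windows. For large $j$, that theorem keeps the solution in $\{\rho<1\}$, where (\ref{glob}) coincides with (\ref{new}). It brings $E$ to zero within time $C2^{-c\alpha j}<\ell_*/j^2$. Both (\ref{grad}) and (\ref{new}) preserve $E=0$. \fin

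The windows become sparse, so Corollary 1 does not assert uniformity of the settling time in $t_0$.

\section{Conclusions}

Under A.1--A.3, the homogeneous gradient scheme tracks in finite time exactly when the reference excites no parameter direction, or excites one and $\mu<\nu+2r_{\min}$. Under the hypotheses of Theorem 2, the distance of $\mu$ from this threshold gives the exact decay exponent of the non-settling solutions. For analytic periodic regressors, an update built from $d$ powers of the same Lyapunov function restores finite-time convergence.

Several questions remain. Where finite-time stability fails, we have shown that the settling initial values have density zero at the target, but not that they form a null set. The exact rate for $\mu<\mu_*$ and $d\ge2$ is not determined when $\psi$ has zeros. Multi-input plants and the discontinuous case $\mu=r_{\min}$ are not treated.

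\end{document}
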